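\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\title{Recognizing the Unnecessary Primes of Logic Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\ALL}{\mathit{ALL}}
\newcommand{\Anc}{\mathit{Anc}}
\newcommand{\fac}{\mathit{fac}}
\newcommand{\out}{\mathit{out}}
\newcommand{\Frame}{\mathit{Frame}}

\begin{document}
\maketitle

\section{Introduction}
The subject of this paper is the minimization of a nonconstant logic (Boolean) function $f:\{0,1\}^n\to\{0,1\}$ that is given by a formula. Following Feit \cite{Feit}, we write $*$ for AND, $+$ for OR, and $x'$ for NOT $x$. A \emph{factor} is a variable or its complement, and a \emph{product} is an AND of factors on distinct variables. We identify a product or a function with the set of points at which it equals $1$. Functions are given as sums-of-products, such as
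\begin{equation}\label{sample}
f=x*y+x'*z.
\end{equation}

\begin{definition}
An \emph{implicant} of $f$ is a product contained in $f$, and a \emph{prime} is a maximal implicant. A \emph{basis} is a set of primes whose sum is $f$. It is \emph{irredundant} if no proper subset is a basis.
\end{definition}

The primes of \eqref{sample} are $x*y$, $x'*z$ and $y*z$. The first two belong to every basis and already form one, so the third is never worth paying for.

\begin{definition}
A \emph{cost function} gives a positive cost to each product, and the cost of a basis is the sum of the costs of its members. A prime is \emph{unnecessary} if there is no cost function for which it belongs to a minimum-cost basis.
\end{definition}

The canonical partition of \cite{Feit} divides the primes into the Essential Primes, the primesets $PS_1,\dots,PS_N$ of the Independent Ancestor Sets, and a remainder. We call the primes in the remainder \emph{discarded}. The discarded primes are unnecessary, but the converse is not claimed in \cite{Feit}. This suggests a question.
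\begin{quote}
\emph{Given a sum-of-products, how hard is it to tell whether the canonical partition has left an unnecessary prime inside one of its primesets?}
\end{quote}

The question turns out to reach the fifth level of the polynomial hierarchy. Recall that $\Sigma_k^p$ consists of the problems defined by $k$ alternating blocks of polynomially many Boolean quantifiers, starting with $\exists$ and followed by a polynomial-time test. The class $\Pi_k^p$ starts with $\forall$. All reductions in this paper are polynomial-time many-one reductions.

\begin{theorem}[Existence Theorem]\label{existence}
It is $\Sigma_5^p$-complete to decide whether the function given by a sum-of-products has an unnecessary prime. Hardness holds even for functions that have no Essential Primes and whose primes all belong to one Independent Ancestor Set. Consequently, it is $\Pi_5^p$-hard to decide whether the canonical partition discards every unnecessary prime.
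\end{theorem}

Naming the prime in advance saves exactly one level.

\begin{theorem}[Single Prime Theorem]\label{single}
Given a sum-of-products and one of its primes $P$, it is $\Pi_4^p$-complete to decide whether $P$ is unnecessary. This holds even if $P$ and all products in the sum have at most three factors.
\end{theorem}

By comparison, minimization of a sum-of-products is $\Sigma_2^p$-complete, as Umans \cite{Umans} proved. Thus, unless the hierarchy collapses, unnecessary primes cannot be recognized in polynomial time even with an exact minimizer as a free subroutine.

To prove the Existence Theorem we need to identify Independent Ancestor Sets without listing the primes or their consensus combinations. We do so by means of \emph{islands}. An island is obtained by fixing some variables, taking a connected component of the true points that remain, and releasing the fixed variables again, provided that this produces only true points. The Independent Ancestor Sets are produced in batches in \cite{Feit}, and islands describe the first batch.

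\begin{theorem}[Island Theorem]\label{island}
Suppose that $f$ has no Essential Primes. Taking the union of the products in a set gives a bijection from the first batch of Independent Ancestor Sets to the minimal islands of $f$. The primeset of each set consists of all primes contained in its island.
\end{theorem}

It follows that, for such functions, sums-of-products for the minimal islands can be computed from any basis of $m$ primes with $O(m^2)$ satisfiability tests (Appendix \ref{algorithm}). The possibility of extracting Ancestor Sets from a problem that is too large to tabulate was raised in \cite{Feit}.

Primes that occur in no irredundant basis have been studied since Quine \cite{Quine59}. Zhuravlev \cite{Zhuravlev} characterized them by a condition on points, which we recall in Section \ref{secDom}; see also the survey \cite{SC}. The closest complexity result known to us is that of Liberatore \cite[Theorem 5]{Liberatore}: it is $\Sigma_2^p$-complete to decide whether a clause belongs to some irredundant equivalent subset of a given list of clauses. There the subset can be guessed. Here a basis is drawn from the complete set of primes, which is not part of the input. Deciding whether a factor occurs in some prime of a sum-of-products is also known to be $\Sigma_2^p$-hard \cite[Proposition 7]{HIIM}. The two innermost quantifiers of our reductions use the paired variables and the saturation device of Eiter and Gottlob \cite{EG}.

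Decompositions of the minimization problem by sets closed under taking parents were developed, in the dual language of clauses, by Boros, \v{C}epek, Kogan and Ku\v{c}era \cite{BCKK}. The Island Theorem is a relative of Kullmann's duality between resolution refutations and autarkies \cite{Kullmann}. That duality concerns derivations of the empty clause. We consider derivations of a prime, in which the variables of the prime may be eliminated and brought back.

\section{Domination and Unnecessary Primes}\label{secDom}
A point is \emph{true} or \emph{false} according to the value of the function under discussion. Two points are \emph{adjacent} if they differ in one variable, and $x^v$ denotes the point $x$ with variable $v$ flipped. A point is \emph{between} $y$ and $z$ if it agrees with them wherever they agree with each other.

\begin{definition}
A true point $y$ \emph{dominates} a point $x$ if every prime that contains $y$ contains $x$.
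\end{definition}

In \eqref{sample}, the points $111$ and $011$ of $y*z$ are dominated by $110$ and $001$, which are outside $y*z$. Zhuravlev's criterion says that this is what always happens. We include the short proof.

\begin{lemma}[Domination Lemma]\label{dom}
A prime $P$ is unnecessary if and only if every point of $P$ is dominated by a point outside $P$.
\end{lemma}
\begin{proof}
A minimum-cost basis is irredundant. Conversely, an irredundant basis $B$ has minimum cost if its members cost $1$ and all other products cost $|B|+1$. So $P$ is unnecessary exactly when it belongs to no irredundant basis.

Suppose that $P$ belongs to an irredundant basis $B$. Some $x\in P$ lies in no other member of $B$. A true point outside $P$ lies in another member of $B$, and so does not dominate $x$.

Now suppose that no point outside $P$ dominates $x\in P$. Then $P$, together with all primes that miss $x$, is a basis. Any irredundant basis inside it must contain $P$.
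\end{proof}

\subsection{Domination in Terms of False Points}
\begin{lemma}[False Point Lemma]\label{false}
A true point $y$ dominates $x$ if and only if, for every false point $z$, there is a false point $\hat z$ between $y$ and $z$ that agrees with $y$ wherever $x$ and $y$ differ.
\end{lemma}
\begin{proof}
For a false point $z$, let $D(z)$ be the set of variables on which $z$ differs from $y$. Let $S$ be the set on which $x$ differs from $y$. A product through $y$ is determined by its set $J$ of variables. It is an implicant if and only if $J$ meets every $D(z)$, and it contains $x$ if and only if $J$ misses $S$. The condition in the lemma says that each set $D(z)\setminus S$ contains some $D(\hat z)$.

If the condition holds and $J$ meets every $D(z)$, then so does $J\setminus S$. Hence every prime through $y$ contains $x$. If the condition fails at $z$, then the complement of $D(z)\setminus S$ meets every $D(\hat z)$, so it includes the variable set $J$ of a prime through $y$. This $J$ meets $D(z)$, and can do so only in $S$.
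\end{proof}

\begin{lemma}\label{upper}
The problem in Theorem \ref{single} belongs to $\Pi_4^p$, and the existence problem in Theorem \ref{existence} belongs to $\Sigma_5^p$.
\end{lemma}
\begin{proof}
By Lemmas \ref{dom} and \ref{false}, the statement that a prime $P$ is unnecessary has the form $\forall x\,\exists y\,\forall z\,\exists\hat z$, followed by a polynomial-time test. The statement that a product is prime is the conjunction of a coNP condition and an NP condition, so it can be absorbed. The existence problem adds $\exists P$ in front.
\end{proof}

\section{Islands and Independent Ancestor Sets}\label{secIsland}
A \emph{reversal variable} of two products is a variable that is complemented in one and uncomplemented in the other. If $Y$ and $Z$ have exactly one reversal variable, their \emph{consensus} $Y\circ Z$ is the product of all their factors on the other variables. We use the classical completeness theorem \cite{Quine55}: every prime of a sum-of-products is one of its products or can be derived from them by consensus operations. This includes the empty product when the sum is identically $1$.

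We recall the definitions of \cite{Feit}. The set $\ALL$ is the closure of the set of primes under consensus, and its members are implicants. If $X=Y\circ Z$ with $Y,Z\in\ALL$, then $Y$ and $Z$ are \emph{parents} of $X$. The \emph{Ancestor Set} $\Anc(X)$ consists of the parents of $X$, their parents, and so on. It is \emph{Independent} if it properly contains no other Ancestor Set, and its \emph{primeset} is the set of primes that belong to it. A prime is \emph{Essential} if it cannot be derived from the other primes. By completeness, this means that one of its points lies in no other prime.

In this section $f$ has no Essential Primes, so every member of $\ALL$ has a parent. The Independent Ancestor Sets are then the nonempty sets $A$ such that
\[\Anc(X)=A\quad\text{for every }X\in A.\]
Distinct ones are disjoint, and they form the first batch in \cite{Feit}.\footnote{Without Essential Primes there are no free products and no useless table entries in the sense of \cite{Feit}. The removal of inactive products never removes a product that is its own ancestor, and does not change the ancestors of the products that remain.}

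\subsection{Islands}
\begin{definition}
Let $\alpha$ assign values to a possibly empty set of variables, and let $K$ be a connected component of the set of true points that agree with $\alpha$. Let $U$ be obtained from $K$ by letting the assigned variables vary freely. If all points of $U$ are true, then $U$ is an \emph{island}, with \emph{witness} $(\alpha,K)$. An island is \emph{minimal} if it contains no other island.
\end{definition}

For example, the true points of $h=x*y'+y*z'+z*x'$ form a cycle of length six. The function $h*(v+w)$ has two minimal islands. They are $h*v$, obtained from $w=0$, and $h*w$, obtained from $v=0$.

\begin{lemma}[Witness Lemma]\label{witness}
Let $U$ be an island with witness $(\alpha,K)$.
\begin{enumerate}
\item Every implicant that meets $K$ is contained in $U$.
\item A prime is contained in $U$ if and only if it meets $K$. Such a prime has no assigned variable.
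\item If $X\in\ALL$ meets $K$, then so does every parent of $X$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let an implicant $X$ meet $K$. The points of $X$ that agree with $\alpha$ form a connected set, so they lie in $K$. Deleting the factors of $X$ on assigned variables therefore gives a product contained in $U$. This proves (1). If a prime is contained in $U$, the same deletion leaves it inside $U$, so there was nothing to delete and the prime meets $K$. This proves (2).

Now let $X=Y\circ Z$ contain a point $z\in K$. One parent, say $Y$, contains $z$. If $Y$ has no assigned variable, then the reversal variable $v$ is unassigned. In that case $z^v$, which lies in $Z$, belongs to $K$, and both parents meet $K$. Starting from (2), induction on the order in which $\ALL$ is generated now shows that no member that meets $K$ has an assigned variable. The same argument then applies to every pair of parents, which proves (3).
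\end{proof}

\subsection{Moving a Product through an Ancestor Set}
Write $\fac(X)$ for the set of factors of $X$. A \emph{chain} is a sequence $X_0,\dots,X_k$ with $X_{j+1}=X_j\circ Z_j$, where all $X_j$ and $Z_j$ belong to $\ALL$. We say that $W$ \emph{leads to} $\widehat W$ if there is a chain from $W$ to $\widehat W$, possibly with $k=0$.

\begin{lemma}[Transport Lemma]\label{transport}
Let $X_0,\dots,X_k$ be a chain, and let $E$ be a set of factors whose variables occur in no $X_j$ and no $Z_j$. If $W\in\ALL$ satisfies $E\subseteq\fac(W)\subseteq E\cup\fac(X_0)$, then $W$ leads to some $\widehat W$ with
\[E\subseteq\fac(\widehat W)\subseteq E\cup\fac(X_k).\]
\end{lemma}
\begin{proof}
It is enough to treat $k=1$. Let $\ell$ be the factor of $X_0$ that is reversed in $Z_0$. If $\ell$ is not a factor of $W$, take $\widehat W=W$. Otherwise $\ell$ gives the only reversal between $W$ and $Z_0$, and we take $\widehat W=W\circ Z_0$.
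\end{proof}

Fix an Independent Ancestor Set $A$, and let $V$ be the set of variables that occur in its members. Let $\out(W)$ be the product of the factors of $W$ on variables outside $V$.

\begin{lemma}\label{project}
Suppose that $W\in\ALL$ meets a member of $A$, and let $Q\in A$. Then $W$ leads to a product $\widehat W$ such that $\out(\widehat W)=\out(W)$ and all other factors of $\widehat W$ are factors of $Q$.
\end{lemma}
\begin{proof}
Let $W$ meet $X\in A$. Suppose that $W$ has a factor $\ell\notin\fac(X)$ on a variable $v\in V$. Since $W$ meets $X$, the variable $v$ does not occur in $X$.

Take a chain to $X$ from a member of $A$ in which $v$ occurs. Let $Y$ be the last product on the chain in which $v$ occurs, and write the rest of the chain as $X_0,\dots,X_k=X$. Then $X_0=Y\circ Z$ with reversal variable $v$. The variable $v$ occurs in no $X_j$. It also occurs in no $Z_j$, since each variable of $Z_j$ occurs in $X_j$ or $X_{j+1}$. One of $Y$ and $Z$ has the factor $\ell'$, and its other factors belong to $X_0$. Lemma \ref{transport} therefore gives $M\in\ALL$ with
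\[\ell'\in\fac(M)\subseteq\{\ell'\}\cup\fac(X).\]
The consensus $W\circ M$ is valid. It is obtained from $W$ by deleting $\ell$ and adding some factors of $X$, so it still meets $X$.

Repeat this step until every factor on $V$ is a factor of $X$. Then apply Lemma \ref{transport} to a chain from $X$ to $Q$, with $E=\fac(\out(W))$. This is allowed because all products involved in that chain belong to $\Anc(Q)=A$.
\end{proof}

\subsection{Proof of the Island Theorem}
\begin{proof}[Proof of Theorem \ref{island}]
Let $A$ and $V$ be as above, and let $U_A$ be the union of the members of $A$. Every member of $\ALL$ is derived from primes, so $A$ contains a prime $Q$. For each prime $W$ that meets $U_A$, choose $\widehat W$ as in Lemma \ref{project}.

Suppose first that $W$ has no variable outside $V$. Then $\widehat W$ is an implicant whose factors all belong to the prime $Q$. Hence $\widehat W=Q$ and $W\in A$.

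Let $\mathcal W$ be the set of the other primes that meet $U_A$. We claim that
\[\sum_{W\in\mathcal W}\out(W)\]
is not identically $1$. If it were, the empty product could be derived from these products, and at least one consensus step would be needed. Perform the same steps on the products $\widehat W$. Their factors on $V$ all belong to $Q$, so no extra reversal arises. The final result is an implicant whose factors all belong to $Q$, so it is $Q$. The last step then gives $Q$ a parent with a variable outside $V$. This contradicts $\Anc(Q)=A$.

Choose an assignment $\alpha$ to the variables outside $V$ that makes the sum $0$, and let $K$ consist of the points of $U_A$ that agree with $\alpha$. No member of $\mathcal W$ meets $K$, so every prime that meets $K$ belongs to $A$.

Each member of $A$ meets $K$ in a nonempty connected set, and shares a point of $K$ with each of its parents. Any two members of $A$ are joined by a chain in $A$, so $K$ is connected. Suppose that a true point agrees with $\alpha$ and is adjacent to a point of $K$. The two points lie in a common prime, which belongs to $A$, so both are in $K$. Thus $K$ is a whole component and $U_A$ is an island. By Lemma \ref{witness}(2), the primes contained in $U_A$ are exactly the primes in $A$.

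Now let $U$ be any island, with witness $(\alpha_1,K_1)$. The members of $\ALL$ that meet $K_1$ form a nonempty set, which is closed under taking parents by Lemma \ref{witness}(3). It therefore includes an Independent Ancestor Set $B$, and $U_B\subseteq U$ by Lemma \ref{witness}(1). So every minimal island has the form $U_B$. If also $U\subseteq U_A$, then the primes in $B$ belong to $A$, which forces $B=A$ and $U=U_A$. Hence every $U_A$ is minimal. Finally, $U_A$ determines the primeset of $A$, and hence $A$.
\end{proof}

\section{Testing an Individual Prime}\label{secSingle}
We use the following result of Stockmeyer and Wrathall \cite{Stockmeyer,Wrathall}. For a conjunction $\psi$ of clauses of three factors each, deciding sentences $\forall\exists\forall\exists\,\psi$ is $\Pi_4^p$-complete, and deciding sentences $\exists\forall\exists\forall\exists\,\psi$ is $\Sigma_5^p$-complete.

Let $\psi(\pi,b,c,d)$ be such a conjunction, where each letter is a list of variables, and put
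\[\Phi(\pi)=\exists b\,\forall c\,\exists d\;\psi(\pi,b,c,d).\]
We call the variables $\pi_i$ \emph{parameters}.

Replace each occurrence of $b_j'$ or $c_j'$ in $\psi$ by a new variable $\bar b_j$ or $\bar c_j$. The two variables in such a pair are called \emph{rails}, and $b$ and $c$ now denote the lists of rails. A value of a list of rails is \emph{proper} if exactly one rail in each pair is $1$, and \emph{partial} if at most one is. In $\Phi$, the lists $b$ and $c$ range over proper values. Since rails are never complemented in $\psi$, allowing $b$ to range over partial values does not change $\Phi$.

\subsection{The Function $F_\psi$}
Introduce variables $p,r,s,t,u,w$, and a list $e$ with two variables $e_{j1},e_{j2}$ for the $j$th clause $\ell_{j1}+\ell_{j2}+\ell_{j3}$. Let $H$ be the sum of the products in Figure \ref{products}, and set
\[F_\psi=r*s'*t'+H,\qquad P=r*t'*p.\]
Note that $r$ does not occur in $H$.

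\begin{figure}[ht]
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l l l}
\hline
(A) & $s*p,\quad s*u'*w',\quad s'*u,\quad s'*w$ & \\
    & $u*\pi_i,\quad w*\pi_i'$ & each parameter $\pi_i$\\
(B) & $t'*b_j*\bar b_j,\quad t'*p*b_j,\quad t'*p*\bar b_j$ & each pair in $b$\\
(C) & $t'*v$ & each variable $v$ in $c$, $d$, $e$\\
(D) & $t*c_j'*\bar c_j'$ & each pair in $c$\\
    & $t*p*v'$ & each variable $v$ in $d$, $e$\\
(E) & $t*\ell_{j1}'*e_{j1}',\quad e_{j1}*\ell_{j2}'*e_{j2}',\quad e_{j2}*\ell_{j3}'*p'$ & each clause\\
\hline
\end{tabular}
\end{center}
\caption{The products of $H$.\label{products}}
\end{figure}

When $t=1$ and $p=0$, some value of $e$ makes all products in (E) vanish if and only if $\psi$ holds. Indeed, if a clause is false, its first two products force $e_{j1}=e_{j2}=1$, and then the third equals $1$. If $\ell_{j1}$, $\ell_{j2}$ or $\ell_{j3}$ is true, take $(e_{j1},e_{j2})=(0,0)$, $(1,0)$ or $(1,1)$, respectively.

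The following points will be used. Variables that are not mentioned are $0$, the value $b$ is partial, and the value $c$ is proper.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l l}
$x(\pi)$ & $r=p=1$, with the given $\pi$\\
$y(\pi,b)$ & $r=1$, with the given $\pi$ and $b$\\
$z(\pi,b,c)$ & $r=t=p=1$, all of $d$ and $e$ equal to $1$, with the given $\pi$, $b$, $c$\\
$z_0$ & $r=s=u=1$\\
$z_1$ & $r=s=w=1$, all parameters equal to $1$
\end{tabular}
\end{center}
Inspection of Figure \ref{products} shows that $H$ vanishes at all of these points. So the first two kinds are true points of $F_\psi$ and the others are false.

Conversely, a true point at which $H=0$ has $r=1$ and $s=t=0$. By (A) and (C), all of $u,w,c,d,e$ are $0$. By (B), $b$ is partial, and $b=0$ if $p=1$. Thus
\begin{equation}\label{clean}
\text{the true points with $H=0$ are exactly the points $x(\pi)$ and $y(\pi,b)$.}
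\end{equation}

The product $P$ is the consensus of $r*s'*t'$ and $s*p$. Deleting its factor $r$, $t'$ or $p$ admits the false point $x(\pi)^r$, $z(\pi,b,c)$ or $z_0$, respectively. Hence $P$ is a prime of $F_\psi$.

\subsection{The Points That Dominate $x(\pi)$}
\begin{lemma}\label{candidates}
A point that dominates $x(\pi)$ is either $x(\pi)$ itself or $y(\pi,b)$ for some partial $b$.
\end{lemma}
\begin{proof}
Let $y$ dominate $x(\pi)$. If $H(y)=1$, then $y$ lies in a prime in which $r$ does not occur. That prime contains $x(\pi)$, and hence the false point $x(\pi)^r$, which is impossible. So \eqref{clean} applies, and it remains to show that $y$ and $x(\pi)$ have the same parameters.

The product $r*t'*w'*\pi_i$ is an implicant, because it is contained in $r*s'*t'+s*u'*w'+u*\pi_i$. A prime that contains it must keep the factor $\pi_i$, since $z_0\in r*t'*w'$. If $\pi_i=1$ at $y$, then $y$ lies in this prime, and so $\pi_i=1$ at $x(\pi)$. The case $\pi_i=0$ is the same, using $r*t'*u'*\pi_i'$ and $z_1$.
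\end{proof}

\begin{lemma}\label{inner}
The point $y(\pi,b)$ dominates $x(\pi)$ if and only if for every proper $c$ there is a $d$ such that $\psi(\pi,b,c,d)$ holds.
\end{lemma}
\begin{proof}
Put $y=y(\pi,b)$. The set $S$ of variables on which $y$ and $x(\pi)$ differ consists of $p$ and the rails that are $1$ in $b$. We apply Lemma \ref{false}.

Suppose that $y$ dominates $x(\pi)$, and let $c$ be proper. There is a false point $\hat z$ between $y$ and $z(\pi,b,c)$ with $p=0$. It has $r=1$, $s=0$ and the given $\pi$ and $b$. Since $r*s'*t'$ vanishes, it has $t=1$. Its $c$-rails are at most those of $c$, so by (D) they equal $c$. By (E), its value of $d$ satisfies $\psi(\pi,b,c,d)$.

For the converse, suppose that a suitable $d$ exists for every proper $c$, and let $z$ be a false point. We find a false $\hat z$ between $y$ and $z$ that agrees with $y$ on $S$. At $z$ we have $r=0$, $s=1$ or $t=1$, so one of four cases applies.
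\begin{enumerate}
\item $z$ has $r=0$. Take $\hat z=y^r$, which is false because $H(y)=0$.
\item $z$ has $s=1$. Let $\hat z$ agree with $z$ on $s,u,w$ and the parameters, and with $y$ elsewhere. The products $r*s'*t'$ and $s*p$ vanish. The rest of (A) vanishes as it does at $z$. Groups (B) through (E) vanish because $b$ is partial and $p,t,c,d,e$ are all $0$.
\item $z$ has $t=1$ and $p=0$. Obtain $\hat z$ from $z$ by setting the rails in $S$ to $1$. Uncomplemented $b$-rails occur only in (B), which vanishes when $t=1$. So $\hat z$ is still false.
\item $z$ has $t=p=1$. By (D), all of $d$ and $e$ are $1$ at $z$, and there is a proper $c$ that is at most the $c$-rails of $z$. Choose $d$ with $\psi(\pi,b,c,d)$, and choose $e$ so that (E) vanishes for $t=1$, $p=0$. Obtain $\hat z$ from $y$ by setting $t=1$ and inserting these values of $c,d,e$. This point is between $y$ and $z$. Group (A) vanishes as it does at $y$. Groups (B) and (C) and the product $r*s'*t'$ vanish because $t=1$. Group (D) vanishes because $c$ is proper and $p=0$.\qedhere
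\end{enumerate}
\end{proof}

\begin{lemma}[Encoding Lemma]\label{encoding}
In the function $F_\psi$:
\begin{enumerate}
\item Every point of $P$ that is not of the form $x(\pi)$ is dominated by a point outside $P$.
\item If $\Phi(\pi)$ holds, then $x(\pi)$ is dominated by a point outside $P$.
\item If $\Phi(\pi)$ fails, then $x(\pi)$ is dominated only by itself.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $x$ be as in (1). By \eqref{clean}, $H(x)=1$, so $x^r$ is a true point outside $P$. The function is nondecreasing in $r$, so no prime has the factor $r'$. Hence $r$ occurs in no prime through $x^r$, and $x^r$ dominates $x$. Statements (2) and (3) follow from Lemmas \ref{candidates} and \ref{inner}, since $y(\pi,b)\notin P$.
\end{proof}

\subsection{Proof of the Single Prime Theorem}
\begin{proof}[Proof of Theorem \ref{single}]
By Lemmas \ref{dom} and \ref{encoding}, $P$ is unnecessary for $F_\psi$ if and only if $\forall\pi\,\exists b\,\forall c\,\exists d\;\psi$. The formula is constructed in polynomial time, and no product has more than three factors. Lemma \ref{upper} gives the upper bound.
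\end{proof}

\section{Testing the Complete Set of Primes}\label{secAll}
The fifth quantifier will be supplied by the choice of the prime. The obstacle is that $F_\psi$ has many primes besides $P$, and we have no control over which of them are unnecessary. We therefore place it inside a larger function in which only a designated family of primes can be unnecessary. The same construction merges all primes into one Independent Ancestor Set.

\subsection{The Frame of Two Functions}
Let $F$ and $G$ be nonconstant functions of the same $n$ variables, with $F*G\neq0$. Build a graph $\Gamma$ as follows, and give each vertex $\nu$ a function $f_\nu$.
\begin{enumerate}
\item Start with an edge $LR$, and put $f_L=F$ and $f_R=G$.
\item Join two new vertices to $L$ and two others to $R$. These four vertices are the \emph{hubs}, and their function is $1$.
\item At each hub, for each of the $2n$ factors $\ell$, attach a hexagon made of the hub and five new vertices. The function of these five vertices is $\ell$.
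\end{enumerate}

We draw $\Gamma$ in a cube of $24n+5$ new \emph{control} variables. Each of the first five edges has a variable of its own, and each hexagon has three. The vertex $L$ is the origin, and crossing one of the first five edges flips its variable. Around a hexagon, starting at the hub, its three variables take the values
\[000,\quad100,\quad110,\quad111,\quad011,\quad001.\]
Two vertices are then adjacent in the cube exactly when they are adjacent in $\Gamma$. Since $\Gamma$ has no cycle of length four, the only subcubes inside it are its vertices and edges. We identify these with products of control variables.

\begin{definition}
$\Frame(F,G)=\sum_{\nu}\nu*f_\nu$, where the sum is over the vertices of $\Gamma$.
\end{definition}

The true points are the pairs $(\nu,x)$ with $f_\nu(x)=1$. Sums-of-products for $F$ and $G$ give one for the frame in polynomial time.

Every implicant of the frame is a vertex or an edge, multiplied by a product $T$ of the original variables. For an edge $\mu\nu$, the product $(\mu\nu)*T$ is prime if and only if $T$ is a prime of $f_\mu*f_\nu$. A product $\nu*T$ can be prime only if $\nu$ is a hub, since every other vertex has a neighbor $\mu$ with $f_\nu\subseteq f_\mu$.

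\begin{lemma}[Frame Lemma]\label{frame}
The function $\Frame(F,G)$ has the following properties.
\begin{enumerate}
\item Every unnecessary prime has the form $(LR)*T$, where $T$ is a prime of $F*G$.
\item The points that dominate $(L,x)$ are the points $(L,y)$ such that $y$ dominates $x$ in $F$ and every prime of $F*G$ through $y$ contains $x$. The same holds with $R$ and $G$ in place of $L$ and $F$.
\item There are no Essential Primes, and all primes belong to one Independent Ancestor Set.
\end{enumerate}
\end{lemma}
\begin{proof}
If $(\nu,y)$ is true, then $(\mu,y)$ is true for at least two neighbors $\mu$ of $\nu$. For $L$ and $R$, use their hubs. For a hub, use a hexagon whose factor is true at $y$. For any other vertex, use its two neighbors. Thus
\begin{equation}\label{two}
\text{every true point $(\nu,y)$ lies in primes on two different edges at $\nu$.}
\end{equation}
These edges have only $\nu$ in common, so $(\nu,y)$ can dominate only points of the form $(\nu,x)$. Statement (2) now follows from the description of the primes.

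Let $\eta$ be a hub. For each factor $\ell$ that is true at $y$, a hexagon at $\eta$ supplies a prime through $(\eta,y)$ with the factor $\ell$. Hence $(\eta,x)$ is dominated only by itself. By Lemma \ref{dom}, no prime that contains such a point is unnecessary. A prime on an edge between two non-hub vertices of a hexagon contains all true points over its endpoints, so it is not unnecessary either. Only the primes on $LR$ remain, which proves (1).

By \eqref{two}, no prime is Essential. Let $(\alpha,K)$ be the witness of an island, and take $(\nu,x)\in K$. The two primes in \eqref{two} together mention every control variable. By Lemma \ref{witness}(2), $\alpha$ assigns none of them. We can therefore move within $K$, keeping $x$ fixed, to a point $(\eta,x)$ over a hub. The primes through that point mention every original variable, so $\alpha$ is empty.

The set of all true points is connected. Indeed, each true point is connected to one over a hub, the points over a hub form a cube, and any $x\in F*G$ joins these four cubes through $L$ and $R$. Hence the set of all true points is the only island, and Theorem \ref{island} gives (3).
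\end{proof}

\subsection{Proof of the Existence Theorem}
\begin{proof}[Proof of Theorem \ref{existence}]
The upper bound is in Lemma \ref{upper}. For hardness, consider a sentence
\begin{equation}\label{five}
\exists g\,\forall a\,\exists b\,\forall c\,\exists d\;\psi,
\end{equation}
where $g=(g_1,\dots,g_k)$ and $k\geq1$. Replace each $g_i'$ in $\psi$ by a new rail $\bar g_i$, and introduce variables $h_1,\dots,h_k$ that do not occur in $\psi$. Construct $F_\psi$ and $P$ as in Section \ref{secSingle}, with parameters $\pi=(g,\bar g,h,a)$. Then $\Phi$ is nondecreasing in the rails $g_i,\bar g_i$ and does not depend on $h$. With one more variable $q$, put
\[E=h_1'*\dots*h_k'+\sum_{i=1}^k\,(h_i*g_i+h_i*\bar g_i),\qquad F=q*F_\psi,\qquad G=P*E.\]
The reduction outputs $\Frame(F,G)$.

Since $P$ is an implicant of $F_\psi$, we have $F*G=q*P*E$. The three parts use disjoint variables, so the primes of $F*G$ are the products $q*P*T$ with $T$ a prime of $E$. By Lemma \ref{frame}(1), the only primes of the frame that can be unnecessary are
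\[P_T=(LR)*q*P*T.\]
We claim that
\begin{equation}\label{claim}
\text{$P_T$ is unnecessary if and only if $\Phi(\pi)$ holds for every $\pi$ that satisfies $T$.}
\end{equation}

We examine the points of $P_T$ using Lemma \ref{frame}(2). A point $(R,x)$ of $P_T$ is always dominated by $(R,x^q)$, because $G$ does not depend on $q$ and $F*G$ vanishes at $x^q$. The dominating point is outside $P_T$.

A point of $P_T$ over $L$ has the form $(L,1,\xi)$, where $1$ is the value of $q$ and $\xi\in P*T$. Suppose that some $\zeta\notin P$ dominates $\xi$ in $F_\psi$. Then $(1,\zeta)$ dominates $(1,\xi)$ in $F$, and $F*G$ vanishes at $(1,\zeta)$. So $(L,1,\xi)$ is dominated by a point outside $P_T$. By Lemma \ref{encoding}, the only other possibility is that $\xi=x(\pi)$ with $\Phi(\pi)$ false. In that case $\xi$ is dominated only by itself, and so is $(L,1,\xi)$. Lemma \ref{dom} now gives \eqref{claim}.

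Suppose that \eqref{five} is true. Take a proper value of $(g,\bar g)$ that witnesses it, and let $T$ be the product of its $k$ rails that equal $1$. This is an implicant of $E$. It is prime, because $E$ vanishes when $h_i=1$, all other $h_j$ are $0$, and $g_i=\bar g_i=0$. By monotonicity, $\Phi$ holds for every $\pi$ that satisfies $T$. So $P_T$ is unnecessary.

Conversely, suppose that some $P_T$ is unnecessary. The function $E$ depends on each pair of rails only through $g_i+\bar g_i$, and is nondecreasing in it. So the prime $T$ has no complemented rail and at most one rail from each pair. Hence some proper value of $(g,\bar g)$, with some value of $h$, satisfies $T$ for every $a$. By \eqref{claim}, this value witnesses \eqref{five}.

This proves $\Sigma_5^p$-hardness. By Lemma \ref{frame}(3), the canonical partition of the frame consists of a single primeset and discards nothing. It therefore discards every unnecessary prime if and only if \eqref{five} is false.
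\end{proof}

\section{Summary of the Theorems}
For a function given by a sum-of-products, the results are as follows.
\begin{enumerate}
\item Deciding whether a given prime is unnecessary is $\Pi_4^p$-complete, already with three factors per product.
\item Deciding whether some prime is unnecessary is $\Sigma_5^p$-complete.
\item Deciding whether the canonical partition discards all unnecessary primes is $\Pi_5^p$-hard.
\item If there are no Essential Primes, the first batch of Independent Ancestor Sets corresponds to the minimal islands.
\end{enumerate}
The reduction for (2) and (3) uses products of unbounded length. For (3), Lemma \ref{upper} gives a matching upper bound on the functions whose partition discards nothing, and we do not claim one in general. The hardness results depend on the input being a formula. Given a truth table, Lemma \ref{dom} can be checked for all of the at most $3^n$ primes in polynomial time.

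\appendix
\section{An Algorithm for the Minimal Islands}\label{algorithm}
Suppose that $f$ has no Essential Primes and is given by a basis $B$ of $m$ primes.

\begin{definition}
A nonempty set $I\subseteq B$ is \emph{separated} if some assignment $\alpha$ to variables that do not occur in $I$ has the following property. If a member of $B\setminus I$ has at most one reversal variable with some member of $I$, then $\alpha$ sets one of its factors to $0$.
\end{definition}

When $I$ consists of one prime, this is Sasao's test for an Essential Prime \cite{Sasao}. For an island $U$, let $I(U)$ be the set of members of $B$ contained in $U$.

\begin{lemma}
The minimal separated sets are the sets $I(U)$ for the minimal islands $U$. The sum of $I(U)$ is $U$, and the primes of this sum are the primes of $f$ contained in $U$.
\end{lemma}
\begin{proof}
Let $U$ have witness $(\alpha,K)$. By Lemma \ref{witness}, $I(U)$ consists of the members of $B$ that meet $K$, and they have no assigned variable. They cover $K$, so their sum is $U$. Suppose that a member of $B$ is consistent with $\alpha$ and has at most one reversal variable with a member of $I(U)$. It then has a point that agrees with $\alpha$ and is equal or adjacent to a point of $K$, so it belongs to $I(U)$. Thus $I(U)$ is separated.

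Conversely, let $I$ be separated by $\alpha$, and let $K_0$ be the set of points of its sum that agree with $\alpha$. If a point agrees with $\alpha$ and is equal or adjacent to a point of $K_0$, then every member of $B$ through it belongs to $I$. So each component of $K_0$ is a whole component of the true points that agree with $\alpha$, and gives an island $U$ with $I(U)\subseteq I$. Since $U_1\subseteq U_2$ if and only if $I(U_1)\subseteq I(U_2)$, the first statement follows.

A prime of $f$ contained in $U$ is clearly a prime of $U$. A prime of $U$ has no assigned variable, so it meets $K$. Any prime of $f$ that contains it therefore lies in $U$, and equals it.
\end{proof}

The question whether a given $J\subseteq B$ includes a separated set belongs to NP, so one satisfiability test answers it. Start with $J=B$.
\begin{enumerate}
\item If $J$ includes no separated set, stop. Otherwise set $I=J$.
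\item For each $Q\in I$ in turn, delete $Q$ from $I$ if $I\setminus\{Q\}$ still includes a separated set.
\item Output $I$, replace $J$ by $J\setminus I$, and return to (1).
\end{enumerate}
Each output is a minimal separated set. By Theorem \ref{island} these sets are disjoint, so all of them are found. There are at most $m$ outputs and at most $m^2+m+1$ tests. The primesets of the first batch are the complete sets of primes of the sums that are output.

\end{document}
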